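# Small-Set Mixing Replaces Concentrability and Completeness: Optimal Learning with a Single Trajectory

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study batch reinforcement learning in discounted Markov decision problems with general state spaces, from one stationary trajectory of a behaviour policy that plays every action with probability at least $\pi_0$. The standard theory uses mixing only for concentration, and separately assumes that the data cover all policies and that the function class is nearly invariant under Bellman operators. We show that one mixing property of the logged chain replaces both assumptions. If small sets of states retain the chain at rate at most $\pi_0$ per step, any finite class containing the optimal action-value function yields a near-optimal policy at rate $N^{-1/2}$, up to logarithms and with polynomial dependence on the horizon. The threshold $\pi_0$ is exact: above it, exponentially many samples can be necessary. We determine the minimax exponent for every retention rate, and one algorithm attains it without knowing the rate. The result applies, with dimension-free constants, to stable linear systems with degenerate Gaussian noise and bounded nonlinear inputs.**

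## I. Introduction

We consider learning a controller from one logged trajectory of a Markov decision problem (MDP). Antos, Szepesvári and Munos [1] proved finite-sample bounds for this task under three kinds of conditions. The trajectory must mix. The state distributions reachable by other policies must be dominated by that of the data (*concentrability*). The function class must be nearly invariant under Bellman operators (*completeness*). They also sought forms of concentrability that are easier to verify, and interpreted it as a bound on a Lyapunov exponent.

The last two conditions have been hard to remove. Concentrability together with realizability of the target value function does not suffice [2], and for policy evaluation this remains so with trajectory data [3]. Realizability does suffice when all transition kernels have bounded densities with respect to the data distribution [4]. That bound, however, is typically exponential in the dimension, and it is infinite when the noise misses a coordinate.

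The main contribution of this paper is that the first condition, measured on small sets, can do the work of the other two. Let $\lambda$ be the rate at which small sets retain the logged state chain (Definition 1 and condition (5)), and let $\gamma$ be the discount factor. Put
$$
\Gamma=\min\Big\{2\log^+\frac{\lambda}{\pi_0},\ \log\frac1{\pi_0}\Big\},\qquad
\theta=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\Gamma}\Big\},\tag{1}
$$
with $\theta=1/2$ when $\Gamma=0$. For a finite class $\mathcal F$ containing $Q^*$, we prove that the minimax loss is $(\log|\mathcal F|/N)^\theta$ up to logarithms. The number $\Gamma$ plays the role of the Lyapunov exponent of [1], but it refers only to the logged chain and $\pi_0$. For $\lambda\le\pi_0$ the sample complexity is polynomial in the horizon, and for every $\lambda>\pi_0$ it is exponential in the worst case. Hypercontractive chains have $\lambda=0$. No policy other than the behaviour policy is assumed to mix.

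The difficulty is that the Bellman operator need not contract in the $L^2$-norm of the data. We split an error function at one of its upper quantiles. The lower part contracts in the supremum norm. The upper part lives on a small set, where mixing makes it contract in an $L^p$-norm. Both parts can be tested by summing temporal-difference errors over level sets.

Section II fixes the notation and Section III gives the algorithm. Section IV states and proves the upper and lower bounds. Section V discusses the mixing condition and related work, and Section VI concludes.

## II. Notation

The MDP has state space $\mathcal X$, action set $\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

*Assumption 1 (Regularity):* $\mathcal X$ is a standard Borel space and $2\le|\mathcal A|<\infty$. The random rewards are bounded in absolute value by $(1-\gamma)Q_{\max}$. The class $\mathcal F$ is a finite set of measurable functions $\mathcal X\times\mathcal A\to[-Q_{\max},Q_{\max}]$.

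For a function $f$ on $\mathcal X\times\mathcal A$, let
$$
V_f=\max_a f(\cdot,a),\qquad Tf=r+\gamma PV_f,\qquad \Delta_f=f-Tf .
$$
The optimal action-value function $Q^*$ satisfies $\Delta_{Q^*}=0$. Its greedy policy $\pi^*$ attains the optimal value $V^*$. Ties are always broken in a fixed order. A stationary policy $\sigma$ has value function $V^\sigma$ and state transition kernel $P^\sigma$.

The behaviour policy is $\pi$. Its stationary state law is $\nu$ and its stationary state-action law is $\mu$. We write $\|\cdot\|_p$ for the $L^p(\nu)$-norm, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$-norm.

## III. Algorithm

The input is a trajectory $X_0,A_0,R_0,\dots,X_N$, the class $\mathcal F$, the behaviour policy (as in [1]), and a lag $1\le m\le N$. The basic case is $m=1$. Larger lags serve systems in which noise needs several steps to spread. Let $n=\lfloor N/m\rfloor$.

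Fix an ordered pair $f,f'\in\mathcal F$ and define their disagreement
$$G(x)=\max_a|f(x,a)-f'(x,a)|.$$
Let $\sigma(x)$ be the maximizing action, and let $\zeta(x)\in\{-1,1\}$ be the sign of $(f-f')(x,\sigma(x))$. Put
$$
W_t=\frac{\mathbb I_{\{A_t=\sigma(X_t)\}}}{\pi(A_t|X_t)},\qquad
D_t=f(X_t,A_t)-R_t-\gamma V_f(X_{t+1}),
$$
and, for $0\le i<n$,
$$
Y_i=\sum_{j=0}^{m-1}\gamma^j\,W_{im}\cdots W_{im+j}\,\zeta(X_{im+j})\,D_{im+j}.
$$
If $f=Q^*$, then $\mathbb E[Y_i|X_{im}]=0$. The algorithm in Fig. 1 looks for violations of this identity on the level sets of $G$.

> **LevelSetTournament**(trajectory, $\mathcal F$, $\pi$, $m$)
>
> **for** each ordered pair $f,f'\in\mathcal F$ **do**
>
> $\quad$ compute $G$ and $Y_0,\dots,Y_{n-1}$
>
> $\quad$ $I_\tau\leftarrow\{i: G(X_{im})>\tau\}$ for $\tau\ge0$
>
> $\quad$ $\mathrm{score}(f,f')\leftarrow\max_{\tau\ge 0}\ \sum_{i\in I_\tau}Y_i\big/\sqrt{n|I_\tau|}$ $\quad$ // $0/0=0$
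>
> **end for**
>
> $\hat f\leftarrow\operatorname{argmin}_f\max_{f'}\mathrm{score}(f,f')$
>
> **return** $\hat\pi$, the greedy policy for $\hat f$

Fig. 1. The level-set tournament. Each pair requires one sort and one pass of partial sums.

## IV. Main Result

Let $\bar P=(P^\pi)^m$ and $\Lambda=\pi_0^{-m}$.

*Assumption 2 (Sample Path Properties):* The trajectory is stationary with $X_t\sim\nu$, and $\pi(a|x)\ge\pi_0>0$ for all $x,a$. There is $g\in(0,1]$ such that $\langle h,\bar Ph\rangle\le(1-g)\|h\|_2^2$ for all real $h\in L^2(\nu)$ of mean zero.

Reversibility is not assumed. Note that $\pi_0\le1/2$.

*Definition 1:* For $s\in(0,1]$, let $\mathcal W_s$ be the set of functions $w\ge0$ with $\|w\|_2=1$ and $\nu(w>0)\le s$. The *logged retention* and the *controlled retention* at scale $s$ are
$$
\varphi(s)=\sup_{w\in\mathcal W_s}\langle w,\bar Pw\rangle,\qquad
k(s)=\sup_\sigma\sup_{w\in\mathcal W_s}\langle w,(P^\sigma)^mw\rangle .
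$$
Here $\sigma$ ranges over deterministic stationary policies, and $\sup\emptyset=0$.

When $w$ is a normalized indicator of a set $S$, the quantity $\langle w,\bar Pw\rangle$ equals $\mathbb P(X_m\in S|X_0\in S)$.

Since $P^\sigma\le P^\pi/\pi_0$ and $\nu P^\pi=\nu$, Jensen's inequality gives
$$
\|P^\sigma h\|_p\le\pi_0^{-1/p}\|h\|_p,\qquad
k(s)\le\min\{\Lambda\varphi(s),\sqrt\Lambda\}.\tag{2}
$$

*Theorem 1:* Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Put
$$
b=\min_{f\in\mathcal F}\frac{\|\Delta_f\|_\mu}{2Q_{\max}},\quad
v=\frac{\log(12n|\mathcal F|^2/\delta)}{gn},\quad
\varepsilon=\min\{1,\,1500\Lambda(b+\sqrt v)\}.
$$
With probability at least $1-\delta$, simultaneously for all $s\in(0,1]$ and $p\in[2,\infty)$ such that $c=1-\gamma^mk(s)^{2/p}$ is positive,
$$
\|V^*-V^{\hat\pi}\|_p\le 24\,Q_{\max}H\Big(H+\frac mc\Big)
\Big(\frac{p\,\Lambda\,\varepsilon\log(e/\varepsilon)}{c\sqrt s}\Big)^{2/p}.\tag{3}
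$$
In particular, if $\varphi(s)\le\pi_0^m$ at some scale $s$, then
$$
\|V^*-V^{\hat\pi}\|_2\le \frac{96\,m\Lambda Q_{\max}H^3}{\sqrt s}\,\varepsilon\log(e/\varepsilon).\tag{4}
$$

The bias $b$ is controlled by the ordinary approximation error of $Q^*$, because $\|\Delta_f\|_\mu\le(1+\pi_0^{-1/2})\|f-Q^*\|_\mu$. An infinite class can therefore be replaced by a finite supremum-norm net when it has one. By Cauchy–Schwarz, (4) also bounds the expected loss from any initial law with a density in $L^2(\nu)$.

To state optimality, fix $\gamma,\pi_0,m$ and numbers $\lambda\in[0,1]$, $M\ge1$, $\alpha\in(0,1]$, $g\in(0,1/4]$. Consider all problems that satisfy Assumptions 1 and 2 with $Q_{\max}=H$, $Q^*\in\mathcal F$, $|\mathcal F|\le2^d$, and
$$
\varphi(s)\le\lambda^m+Ms^\alpha\quad\text{for all }s\in(0,1].\tag{5}
$$
For $\lambda=1$, condition (5) is vacuous. Let $\mathcal R(N,d)$ be the minimax value of $\mathbb E\|V^*-V^{\hat\pi}\|_1$ over these problems, among algorithms that return a stationary, possibly randomized, policy.

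*Theorem 2:* Let $\Gamma$ and $\theta$ be given by (1). There are $c_1,c_2>0$, depending only on the fixed parameters, such that for all integers $1\le d\le N$ with $N\ge2$,
$$
c_1(d/N)^\theta\le\mathcal R(N,d)\le c_2(d/N)^\theta\log^4N .
$$
Moreover, if $\lambda>\pi_0$, then
$$
\mathcal R(N,d)\ge\frac\gamma6\Big(\frac d{4HN}\Big)^{\log(1/\gamma)/\Gamma}.\tag{6}
$$
The lower bounds hold even when the learner knows the transition kernel.

These results locate the threshold for polynomial dependence on the horizon.

- Suppose $\lambda\le\pi_0$. Choose $s$ with $\Lambda Ms^\alpha=1/(2H)$. Then $k(s)\le1+1/(2H)$, so (3) applies with $p=2$ and $c\ge1/(2H)$. The sample complexity is polynomial in $H$.
- Suppose $\lambda>\pi_0$ and $\gamma\ge1/2$. By (6), an expected loss of at most $1/40$ requires $N\ge\frac d{4H}e^{\Gamma(H-1)}$.

In the proof of Theorem 1 we rescale so that $Q_{\max}=1/2$. Then $G\le1$, $|\Delta_f|\le1$ and $|Y_i|\le\sum_{j=1}^m\pi_0^{-j}\le2\Lambda$. For a deterministic stationary policy $\sigma$ we write
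$$\mathcal L^\sigma U=U-\gamma^m(P^\sigma)^mU.$$

### A. Bounds on the Error of the Tests

Let $Z_i$ be the segment of the trajectory from $X_{im}$ to $X_{(i+1)m}$. Let $\hat{\mathbb E}$ denote the average over $Z_0,\dots,Z_{n-1}$.

We use Berger's power inequality [5]. For a bounded operator $\mathcal M$ on a complex Hilbert space, the numerical radius $\operatorname{nr}(\mathcal M)=\sup_{\|h\|=1}|\langle h,\mathcal Mh\rangle|$ satisfies $\operatorname{nr}(\mathcal M^n)\le\operatorname{nr}(\mathcal M)^n$. The following Bernstein inequality is proved by the tilted-operator method of [6], [7].

*Lemma 3:* Let $|\psi|\le1$, $\varsigma^2=\mathbb E\psi(Z_0)^2$ and $v>0$. Then
$$
\mathbb P\big(|\hat{\mathbb E}\psi-\mathbb E\psi|>6\varsigma\sqrt v+8v\big)\le2e^{-gnv}.
$$

*Proof:* Let $0<y\le g/8$ and $\phi=e^{y(\psi-\mathbb E\psi)}-1$. Then $|\phi|\le g/2$, $0\le\mathbb E\phi\le y^2\varsigma^2$ and $\mathbb E\phi^2\le4y^2\varsigma^2$. Define
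$$(\mathcal Mh)(x)=\mathbb E[(1+\phi(Z_0))h(X_m)\,|\,X_0=x].$$
This operator preserves positivity, so its numerical radius is the supremum of $\langle h,\mathcal Mh\rangle$ over nonnegative unit vectors $h$.

Write such an $h$ as its mean plus a centred function of norm $\beta$. Assumption 2 and Cauchy–Schwarz give
$$
\langle h,\mathcal Mh\rangle\le1-g\beta^2+\mathbb E\phi+2\beta\sqrt{\mathbb E\phi^2}+\frac g2\beta^2
\le1+\frac{9y^2\varsigma^2}g .
$$
By the Markov property and the power inequality,
$$
\mathbb E\,e^{yn(\hat{\mathbb E}\psi-\mathbb E\psi)}=\langle\mathbf 1,\mathcal M^n\mathbf 1\rangle\le e^{9ny^2\varsigma^2/g}.
$$
Hence $\hat{\mathbb E}\psi-\mathbb E\psi\le9y\varsigma^2/g+gv/y$, except with probability $e^{-gnv}$. Take $y=\min\{g/8,\ g\sqrt v/(3\varsigma)\}$, and repeat for $-\psi$. ■

Let $f^\circ\in\mathcal F$ attain the minimum defining $b$, and put $\bar\Delta=\max_a|\Delta_{f^\circ}(\cdot,a)|$. Then $\|\bar\Delta\|_2\le b/\sqrt{\pi_0}$.

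*Lemma 4:* With probability at least $1-\delta$, the functions $G$ and $\sigma$ of the pair $(\hat f,f^\circ)$ satisfy
$$
\langle\mathbb I_{\{G>\tau\}},\mathcal L^\sigma G\rangle\le\varepsilon\sqrt{\nu(G>\tau)}\qquad\text{for all }\tau\ge0.\tag{7}
$$

*Proof:* *Step 1: uniform deviations.* Fix a pair $(f,f')$. For $j=1,\dots,n$, group the level sets $\{G>\tau\}$ whose measure lies in $[(j-1)/n,j/n]$. The level sets are nested, so the union and the intersection of a nonempty group are measurable and have measure in the same interval. This gives at most $2n$ sets, and every level set lies between two of them whose measures differ by at most $1/n\le v$.

Apply Lemma 3 to the indicator that $X_0$ belongs to one of these sets, multiplied in turn by $1$, $Y_0^+/(2\Lambda)$ and $Y_0^-/(2\Lambda)$. Over all pairs, the total failure probability is at most $12n|\mathcal F|^2e^{-gnv}=\delta$.

Write $\hat\nu(S)=\hat{\mathbb E}\,\mathbb I_S$, where indicators are evaluated at the first state of a segment. Outside the failure event, sandwiching gives, for every pair and each of its level sets $S$,
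$$
|\hat\nu(S)-\nu(S)|\le6\sqrt{v\nu(S)}+15v,\qquad
\frac{|(\hat{\mathbb E}-\mathbb E)[\mathbb I_SY]|}{2\Lambda}\le12\sqrt{v\nu(S)}+30v.\tag{8}
$$
The first inequality implies
$$
\sqrt{\hat\nu(S)}\le\sqrt{\nu(S)}+4\sqrt v,\qquad \sqrt{\nu(S)}\le\sqrt{\hat\nu(S)}+8\sqrt v.\tag{9}
$$

*Step 2: the scores of $f^\circ$.* For the functions $\sigma,\zeta$ of a given pair, and for any $h\in\mathcal F$, define
$$
\bar Y_h=\sum_{j<m}(\gamma P^\sigma)^j\big[\zeta\,\Delta_h(\cdot,\sigma(\cdot))\big].
$$
The importance weights give $\mathbb E[Y_0|X_0]=\bar Y_f(X_0)$, where $f$ is the first member of the pair. By (2), for every pair,
$$\|\bar Y_{f^\circ}\|_2\le b\sum_{j=1}^m\pi_0^{-j/2}\le2\Lambda b.$$

Consider a pair $(f^\circ,f')$ and one of its level sets $S$. If $\hat\nu(S)<v$, boundedness of $Y$ gives $\hat{\mathbb E}[\mathbb I_SY]\le2\Lambda\sqrt{v\hat\nu(S)}$. Otherwise (9) gives $\sqrt{\nu(S)}\le9\sqrt{\hat\nu(S)}$, and (8) gives
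$$
\hat{\mathbb E}[\mathbb I_SY]\le2\Lambda(9b+138\sqrt v)\sqrt{\hat\nu(S)}.
$$
By the choice of $\hat f$, it follows that $\mathrm{score}(\hat f,f^\circ)\le2\Lambda(9b+138\sqrt v)$.

*Step 3: the pair $(\hat f,f^\circ)$.* Since $|V_{\hat f}-V_{f^\circ}|\le G$,
$$
\zeta\,(\Delta_{\hat f}-\Delta_{f^\circ})(\cdot,\sigma(\cdot))\ge G-\gamma P^\sigma G .
$$
Applying $\sum_{j<m}(\gamma P^\sigma)^j$ and telescoping gives $\bar Y_{\hat f}-\bar Y_{f^\circ}\ge\mathcal L^\sigma G$.

Let $S$ be a level set with $\nu(S)\ge v$. Then $\sqrt{\hat\nu(S)}\le5\sqrt{\nu(S)}$ by (9). The score bound, (8) and the bound on $\|\bar Y_{f^\circ}\|_2$ yield
$$
\langle\mathbb I_S,\mathcal L^\sigma G\rangle\le2\Lambda(46b+732\sqrt v)\sqrt{\nu(S)}.
$$
The left side is also at most $\nu(S)$ for every $S$, since $\mathcal L^\sigma G\le 1$. This covers the cases $\nu(S)<v$ and $\varepsilon=1$. ■

### B. Propagation of Errors

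This subsection is deterministic. Fix $s,p,c$ as in Theorem 1 and a deterministic stationary policy $\sigma$. For a bounded function $U\ge0$, let
$$
\tau_U=\inf\{\tau\ge0:\nu(U>\tau)\le s\},\qquad w_U=(U-\tau_U)^+ .
$$
Then $U\le\tau_U+w_U$ and $\nu(w_U>0)\le s$.

*Lemma 5:* We have
$$
c\,\|w_U\|_p^p\le\langle w_U^{p-1},\mathcal L^\sigma U\rangle.\tag{10}
$$
Further, if $0\le\tau<\tau_U$ and $S=\{U>\tau\}$, then $\nu(S)>s$ and
$$
\tau-\gamma^m\tau_U\le(\Lambda/s)^{1/p}\|w_U\|_p+\frac{\langle\mathbb I_S,\mathcal L^\sigma U\rangle}{\nu(S)}.\tag{11}
$$

*Proof:* Write $w=w_U$ and $K=(P^\sigma)^m$. Apply Hölder's inequality for the measure $\nu(dx)K(x,dx')$ to
$$
w(x)^{p-1}w(x')=\big[w(x)^{p/2}w(x')^{p/2}\big]^{2/p}\big[w(x)^p\big]^{1-2/p}.
$$
The function $w^{p/2}$ is supported on a set of measure at most $s$, so
$$\langle w^{p-1},Kw\rangle\le k(s)^{2/p}\|w\|_p^p.$$
On $\{w>0\}$ we have $U=\tau_U+w$, and hence $\mathcal L^\sigma U\ge w-\gamma^mKw$. This proves (10).

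On $S$ we have $\mathcal L^\sigma U\ge\tau-\gamma^m\tau_U-Kw$. By Hölder's inequality and (2), $\langle\mathbb I_S,Kw\rangle\le\nu(S)^{1-1/p}\Lambda^{1/p}\|w\|_p$. The definition of $\tau_U$ gives $\nu(S)>s$, and averaging over $S$ proves (11). ■

The first consequence takes the place of concentrability.

*Lemma 6 (Coverage):* For every bounded $h\ge0$,
$$
\|(I-\gamma P^\sigma)^{-1}h\|_p\le\frac{3mH}c\Big(\frac{\Lambda^2}s\Big)^{1/p}\|h\|_p .
$$

*Proof:* Let $U=(I-\gamma P^\sigma)^{-1}h$. Then $h'=\mathcal L^\sigma U=\sum_{j<m}(\gamma P^\sigma)^jh$ satisfies $\|h'\|_p\le m\Lambda^{1/p}\|h\|_p$. By (10) and Hölder's inequality, $\|w_U\|_p\le\|h'\|_p/c$.

If $\tau_U>0$, let $\tau\uparrow\tau_U$ in (11) to obtain
$$
\tau_U/H\le(\Lambda/s)^{1/p}\|w_U\|_p+s^{-1/p}\|h'\|_p .
$$
The claim follows from $\|U\|_p\le\tau_U+\|w_U\|_p$. ■

For example, suppose $\varphi(s)\le\pi_0^m/2$ and take $p=2$. By duality, the normalized discounted occupancy of every $\sigma$ started from $\nu$ has a density of $L^2(\nu)$-norm at most $6m\Lambda/\sqrt s$, whatever the horizon. This is an $L^2$ counterpart of the condition $K_\gamma(\nu)<\infty$ assumed in [1].

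The second consequence takes the place of completeness.

*Lemma 7 (Identification):* Let $0\le G\le1$ satisfy (7) with $\varepsilon\in(0,1]$, and put $\eta=p\,\varepsilon\log(e/\varepsilon)/c$. Then
$$
\|w_G\|_p\le\eta^{2/p},\qquad\tau_G\le2H(\Lambda\eta^2/s)^{1/p}.
$$

*Proof:* Let $z=\|w_G\|_p^{p/2}\le1$. If $z\le\varepsilon$, then $z\le\eta$. Suppose that $z>\varepsilon$. We have
$$
w_G^{p-1}=\int_0^1(p-1)u^{p-2}\,\mathbb I_{\{G>\tau_G+u\}}\,du,\qquad
\nu(G>\tau_G+u)\le\min\{1,z^2u^{-p}\}.
$$
Since $p\ge2$, (10) and (7) give
$$
cz^2\le p\,\varepsilon\int_0^1\min\{1,z/u\}\,du=p\,\varepsilon z\log(e/z)\le p\,\varepsilon z\log(e/\varepsilon).
$$
Thus $z\le\eta$ in this case too, which is the first claim.

The second claim is trivial if $\tau_G=0$ or $\Lambda\eta^2/s\ge1$. Otherwise let $\tau\uparrow\tau_G$ in (11) and use (7):
$$
\tau_G/H\le(\Lambda\eta^2/s)^{1/p}+\varepsilon/\sqrt s .
$$
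Finally, $\varepsilon/\sqrt s\le(\Lambda\eta^2/s)^{1/2}\le(\Lambda\eta^2/s)^{1/p}$. ■

### C. Proof of the Main Result

*Proof of Theorem 1:* Work on the event of Lemma 4, which does not depend on $s$ or $p$. For any deterministic stationary policy $\sigma'$,
$$
V^{\sigma'}-V_{f^\circ}=(I-\gamma P^{\sigma'})^{-1}\big[(Tf^\circ)(\cdot,\sigma'(\cdot))-V_{f^\circ}\big].
$$
For $\sigma'=\pi^*$ the bracket is at most $\bar\Delta$. For $\sigma'=\hat\pi$ it is at least $-\bar\Delta-2G$, because $\hat\pi$ is greedy for $\hat f$. Using $G\le\tau_G+w_G$, we obtain
$$
0\le V^*-V^{\hat\pi}\le(I-\gamma P^{\pi^*})^{-1}\bar\Delta+(I-\gamma P^{\hat\pi})^{-1}(\bar\Delta+2w_G)+2H\tau_G .
$$
Also $\|\bar\Delta\|_p^p\le\|\bar\Delta\|_2^2\le\min\{1,b^2/\pi_0\}\le\varepsilon^2\le\eta^2$. Lemmas 6 and 7 therefore give
$$
\|V^*-V^{\hat\pi}\|_p\le\Big(\frac{12mH}c+4H^2\Big)\Big(\frac{\Lambda^2\eta^2}s\Big)^{1/p}.
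$$
Undoing the rescaling proves (3). If $\varphi(s)\le\pi_0^m$, then $k(s)\le1$ by (2). Taking $p=2$ gives $c\ge1/H$ and hence (4). ■

### D. Proof of Optimality

*Proof of Theorem 2:* *Upper bound.* It suffices to treat large $N$. Take $\delta=1/N$ and $s=(\log N)^{-1/\alpha}$. By (2) and (5), there is a constant $K_1$ such that
$$\tfrac2m\log^+k(s)\le\Gamma+K_1/\log N.$$
If $\Gamma=0$, take $p=2$. Otherwise take $1/p=\theta-(K_1+1)/(\Gamma\log N)$. In both cases $\gamma^mk(s)^{2/p}\le e^{-m/\log N}$ for large $N$, so $1/c=O(\log N)$.

Here $b=0$, so $N^{-1/2}\le\varepsilon=O(\sqrt{d\log N/N})$. Thus (3) is $O\big(\log N\cdot(d\log^5N/N)^{1/p}\big)$. Since $(d/N)^{1/p}=O((d/N)^\theta)$ and the failure event contributes at most $2H/N$, the upper bound follows.

In both lower bounds there are two actions, and the behaviour policy plays action $1$ with probability $\pi_0$. The rewards depend on a uniformly random $\omega\in\{-1,1\}^d$, and $\mathcal F=\{Q^*_\omega\}_\omega$.

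*Lower bound with exponent $1/2$.* Let the states $z$ be independent and uniform on $\{1,\dots,d\}$, whatever the actions. Then Assumption 2 holds and $\varphi(s)\le s$. Action $0$ pays zero. Action $1$ pays $\pm1$ with mean $\beta\omega_z$, where $\beta=\frac12\sqrt{d/N}$.

The data laws for two values of $\omega$ differing in one sign have Kullback–Leibler divergence at most $3\beta^2N\pi_0/d\le3/8$. By Pinsker's inequality their total variation distance is below $1/2$. At each state the returned policy therefore takes the wrong action with average probability at least $1/4$. Its expected loss is at least $\beta/4$.

*Lower bound (6).* Let $\lambda>\pi_0$ and $u=e^{-\Gamma}\in[\pi_0,1)$. A state is a pair $(j,z)$ with level $j\in\{0,1,\dots\}$ and context $z\in\{1,\dots,d\}$. The context is redrawn uniformly at every step. Action $1$ raises the level by one. Action $0$ redraws the level from the distribution
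$$
q_0=\frac{1-u}{1-\pi_0},\qquad q_j=\frac{(1-u)(u-\pi_0)u^{j-1}}{1-\pi_0}\quad(j\ge1).
$$
Direct substitution shows that the stationary law of the level is $\nu_j=(1-u)u^j$.

Let $P_1$ be the kernel of action $1$. Its norm on $L^2(\nu)$ is at most $u^{-1/2}$. One use of action $0$ erases the initial state, so
$$\bar Ph=\pi_0^mP_1^mh+\textstyle\int h\,dq'$$
for a fixed measure $q'$, and stationarity gives $q'\le\nu$. Moreover $\pi_0/\sqrt u=\min\{\lambda,\sqrt{\pi_0}\}$. It follows that $\varphi(s)\le\lambda^m+s$, and that Assumption 2 holds with $g=1/4$.

Let $\ell=\lceil\log(4HN/d)/\Gamma\rceil$. Action $1$ pays $\omega_z$ at state $(\ell,z)$, and all other rewards are zero. Let $t_\ell$ be the hitting time of level $\ell$ from the initial law $\nu$, and let $\Phi$ be the supremum of $\mathbb E\gamma^{t_\ell}$ over all policies. Always playing action $1$ shows that
$$\Phi\ge\gamma^\ell(1-u^{\ell+1})\ge\tfrac34\gamma^\ell.$$

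The context at time $t_\ell$ is uniform and independent of $t_\ell$. A controller that knows $\omega$ can collect the reward at that time if it is positive, and use action $0$ otherwise and afterwards. Hence $\mathbb E\int V_\omega^*\,d\nu\ge\Phi/2$.

The data reveal $\omega_z$ only for $z$ in a set $O$ with $\mathbb E|O|\le Nu^\ell\le d/(4H)$. Given the data, the other signs are fair and contribute nothing to the expected return of $\hat\pi$. The expected discounted time spent at level $\ell$ is at most $H\Phi$, and the context is independent of the current level. Therefore
$$
\mathbb E\int V^{\hat\pi}_\omega\,d\nu\le H\Phi\,\mathbb E|O|/d\le\Phi/4 .
$$
The expected loss is at least $\Phi/4\ge\gamma^\ell/6$, which gives (6). Together, the two lower bounds give the exponent $\theta$. ■

## V. Discussion

### A. Mixing Conditions

Several familiar properties of the logged chain bound its retention.

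1. *Bounded densities.* If $\bar P(x,\cdot)\le C\nu$ for all $x$, then $\varphi(s)\le Cs$ by Cauchy–Schwarz. This includes the condition $C(\nu)<\infty$ of [1], [4].
2. *Hyperboundedness.* If $\|\bar Ph\|_q\le M\|h\|_2$ for some $q>2$, Hölder's inequality gives $\varphi(s)\le Ms^{1/2-1/q}$. Thus (5) holds with $\lambda=0$.
3. *Essential spectrum.* Suppose that the essential spectral radius of $P^\pi$ on $L^2(\nu)$ is below $\lambda$. For large $m$, the operator $\bar P$ is then at distance less than $\lambda^m$ from a compact operator. Elements of $\mathcal W_s$ tend weakly to zero as $s\to0$, so $\varphi(s)\le\lambda^m$ for small $s$.

By the third item, finitely many slow modes affect the constants but not the exponent. A spectral gap alone is not enough for polynomial dependence on the horizon, as the chains behind (6) show.

The next result verifies the assumptions for a standard class of control systems. Consider
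$$
X_{t+1}=\mathsf AX_t+\mathsf B\big(u(X_t,A_t)+\xi_t\big).\tag{12}
$$
Here the $\xi_t$ are independent standard Gaussian vectors, and $u$ is any measurable function with Euclidean norm at most $U$. If $\mathsf A$ is stable and $(\mathsf A,\mathsf B)$ is controllable, a linear change of coordinates gives $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top=I$. We use these coordinates and choose $m$ with $\|\mathsf A^m\|\le1/2$.

*Proposition 8:* For any stationary trajectory of (12), in any dimension,
$$
\varphi(s)\le e^{63m^2U^2}s^{1/19}.
$$
The spectral inequality of Assumption 2 holds with $g=e^{-C_0(1+m^2U^2)}$, where $C_0$ is an absolute constant.

*Proof:* Extend the trajectory to negative times. Unrolling (12) gives $X_{-m}=X'+X''$, where $X'$ is standard Gaussian and $|X''|\le U\sum_j\|\mathsf A^j\|\le2mU$.

The $m$-step controllability Gramian equals $I-\mathsf A^m(\mathsf A^m)^\top\succeq\frac34I$. Hence
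$$\mathsf A^mX''=\sum_{t=-m}^{-1}\mathsf A^{-1-t}\mathsf By_t,\qquad \sum_t|y_t|^2\le\tfrac43m^2U^2,$$
with each $y_t$ a linear function of $X''$. Set $y_t=0$ for $t\ge0$, and put $h_t=y_t+u(X_t,A_t)$ for $-m\le t<m$. Each $h_t$ is determined before $\xi_t$ is drawn, and $\sum_t|h_t|^2\le J=7m^2U^2$.

Let $\mathbb P_0$ have density $Z=\exp(-\sum_th_t\cdot\xi_t-\frac12\sum_t|h_t|^2)$ with respect to $\mathbb P$. Under $\mathbb P_0$, the vectors $\xi_t+h_t$ are independent standard Gaussians, independent of $X'$. Thus $X_0$ and $X_m$ are jointly Gaussian, each standard, with cross-covariance of norm at most $1/2$.

Successive conditioning gives $\mathbb EZ^9\le e^{36J}$ and $\mathbb EZ^{-8}\le e^{36J}$. By Hölder's inequality, for every random variable $F\ge0$,
$$
\mathbb EF\le e^{4J}(\mathbb E_0F^{9/8})^{8/9},\qquad
\mathbb E_0F\le e^{4J}(\mathbb EF^{9/8})^{8/9}.\tag{13}
$$
For the Gaussian pair, Nelson's inequality [8] states that $\mathbb E_0[h(X_0)h(X_m)]\le(\mathbb E_0h(X_0)^{3/2})^{4/3}$ for $h\ge0$. Apply the first half of (13), then Nelson's inequality, then the second half of (13). For $w\in\mathcal W_s$ this gives
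$$
\langle w,\bar Pw\rangle\le e^{9J}\|w\|_{243/128}^2\le e^{9J}s^{13/243}\le e^{9J}s^{1/19}.
$$

For the gap, let $s_1=(2e^{9J})^{-19}$ and $E_S=\{X_0\in S,\,X_m\notin S\}$. If $\nu(S)\le s_1$, the bound just proved gives $\mathbb P(E_S)\ge\nu(S)/2$.

If $s_1<\nu(S)\le1/2$, then (13) shows that both $\mathbb P_0(X_0\in S)$ and $\mathbb P_0(X_0\notin S)$ are at least $e^{-O(1+J)}$. The Gaussian pair has maximal correlation at most $1/2$, so $\mathbb P_0(E_S)$ is at least half their product. By (13) again, $\mathbb P(E_S)\ge e^{-O(1+J)}$.

Cheeger's inequality [9], applied to the symmetrization of $\bar P$, bounds the gap below by $\frac18\inf_{0<\nu(S)\le1/2}(\mathbb P(E_S)/\nu(S))^2$. This proves the claim. ■

Thus (4) applies to (12) with constants that do not depend on the dimension, for arbitrary bounded rewards and arbitrary finite $\mathcal F$. When $\mathsf B$ has fewer columns than rows, every transition kernel is singular with respect to $\nu$, so the density condition of [4] fails.

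The concentrability conditions of [1], with evaluation measure $\nu$, fail already in one dimension. Take $\mathsf A\in(0,1)$, inputs $\pm U$ and uniform logging. After $t$ steps with input $+U$, the density of the state relative to $\nu$ is $2^t$ times the stationary posterior probability that the last $t$ inputs were all $+U$. This probability tends to one as $x\to\infty$ (taking $\mathsf B>0$). The supremum-norm Lyapunov exponent of [1] is therefore $\log2$, and its discounted concentrability constants are infinite for $\gamma>1/2$.

Theorem 1 also covers slowly mixing chains whose actions are weak. Let $m=1$, and let $\kappa$ bound the $\chi^2$-divergence of $P(\cdot|x,a)$ from $P^\pi(\cdot|x)$ for all $x,a$. Write $\mathcal E(w)=\frac12\mathbb E(w(X_1)-w(X_0))^2$. For $w\in\mathcal W_s$, Cauchy–Schwarz gives
$$
\langle w,P^\sigma w\rangle\le1-\mathcal E(w)+\sqrt{2\kappa\,\mathcal E(w)} .
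$$
Suppose the logged chain satisfies a log-Sobolev inequality $a\operatorname{Ent}_\nu(w^2)\le\mathcal E(w)$. Jensen's inequality then gives $\mathcal E(w)\ge a\log(1/s)$ on $\mathcal W_s$, so $k(s)\le1$ at $s=e^{-2\kappa/a}$. Hence (4) holds at this scale.

### B. Related Work

The closest result is the tournament of Xie and Jiang [4]. It obtains the rate $N^{-1/4}$ from realizability, bounded transition densities and independent samples. The idea of testing each pair of candidates on sets built from that pair is theirs, and goes back to Scheffé tournaments in density estimation. Theorem 1 needs no transition densities and attains the optimal exponent.

Van der Laan, Syrgkanis and Kallus [10] use pairwise differences as test functions for policy evaluation. Their unweighted method assumes coercivity of the Bellman form along these differences, which is close to the case $s=1$, $p=2$ of (10). Their weighted method requires estimated occupancy ratios. They use a spectral gap to handle dependence. Here coercivity is needed only on small sets, where it follows from mixing, and the problem is control rather than evaluation.

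Concentrability coefficients based on $L^2$-norms appear as assumptions in [11]. Lemma 6 derives bounds of this kind. Hu and Wager [12] found an exponent depending on mixing and action overlap for off-policy evaluation, assuming that the evaluated policy also mixes. Mou [13] uses ellipticity to obtain stability in continuous-time policy evaluation. Our weights are those of per-decision importance sampling [14]. The endpoint $\Gamma=\log(1/\pi_0)$ of (1) corresponds to the usual growth of such weights, and the gain from mixing occurs for $\lambda<\sqrt{\pi_0}$.

The analytic tools are classical. The function $1-\varphi$ is a version of the spectral profile of [15]. Lemma 5 adapts the truncation method of De Giorgi and Stampacchia [16]. Proposition 8 uses the standard device of coupling by a Gaussian change of measure. The lower bounds use Assouad's method and a combination lock, with a reset distribution chosen to give the prescribed retention.

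## VI. Conclusions

For a single stationary trajectory, mixing on small sets yields both coverage of other policies and identification of the optimal value function without completeness. The worst-case sample complexity changes from polynomial to exponential in the horizon exactly when the retention rate exceeds $\pi_0$. On both sides of this threshold, realizability alone gives the minimax exponent.

The threshold is a worst-case statement, and individual MDPs above it can be easy. We have not optimized the powers of $H$ and $\pi_0^{-m}$. The running time is quadratic in $|\mathcal F|$, which suits selection among trained candidates. It remains open for which large classes the same guarantee can be obtained efficiently.

## References

[1] A. Antos, Cs. Szepesvári, and R. Munos. Value-iteration based fitted policy iteration: learning with a single trajectory. In *IEEE ADPRL*, 2007.

[2] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. In *COLT*, 2022.

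[3] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. In *COLT*, 2024.

[4] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[5] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal*, 13, 1966.

[6] P. Lezaud. Chernoff-type bound for finite Markov chains. *Annals of Applied Probability*, 8, 1998.

[7] L. Wu. A deviation inequality for non-reversible Markov processes. *Annales de l'Institut Henri Poincaré (B)*, 36, 2000.

[8] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

[9] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the AMS*, 309, 1988.

[10] L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

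[11] A.-m. Farahmand, R. Munos, and Cs. Szepesvári. Error propagation for approximate policy and value iteration. In *NIPS*, 2010.

[12] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

[13] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. Preprint, 2025.

[14] D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. In *ICML*, 2000.

[15] S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 11, 2006.

[16] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier*, 15, 1965.
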